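\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fr\'echet Means of Autoregressive Processes\\ on Stiefel and Grassmann Manifolds}
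\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fr\'echet mean of an AR(1)-process with radially decreasing noise is studied. Figueras and Persson proved that $\E[Z_\ell]=\Phi\E[Z_{\ell-1}]$, where $\Phi$ is the system parameter, under a Kneser--Poulsen condition that excludes the general Stiefel and Grassmann manifolds. We prove the identity on these manifolds. On Grassmann manifolds of any higher rank and on $SO(n)$, it holds at all times if the noise is below a fixed threshold, and at all but finitely many times for i.i.d.\ noise of any size. On $\St_{n,k}$ with $n\geq n_0(k)$, it holds at all times if the noise and the initial spread are below a fixed threshold. Lastly, we give a compact Lie group on which the identity fails.
\end{abstract}

\section{Introduction}

A receiver that tracks a MIMO channel records a sequence of orthonormal frames or of subspaces, that is, a time series on a Stiefel or a Grassmann manifold. In a simple model for such data, the state $Z_\ell$ is obtained by applying a fixed rotation $\Phi$ to $Z_{\ell-1}$ and then adding isotropic noise. The natural forecast of $Z_\ell$ is its Fr\'echet mean $\E[Z_\ell]$ for the Riemannian distance, and one would like to have
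\begin{equation}\label{eq:main}
\E[Z_\ell]=\Phi^\ell\,\E[Z_0],\qquad\text{so that}\qquad \E[Z_\ell]=\Phi\,\E[Z_{\ell-1}].
\end{equation}
The Fr\'echet mean has no tower property, however. Even very weak noise eventually carries the process across the cut locus, and the function that the mean minimizes then tends to a constant. Does its global minimum stay exactly at $\Phi^\ell\E[Z_0]$?

In \cite{FP}, Figueras and Persson introduced this model, building on the work of Xavier and Manton \cite{XM}. Their main result on the mean, \cite[Theorem 3.12]{FP}, proves \eqref{eq:main} for radially decreasing initial law and noise, provided that the manifold has the strong $\mathrm{KP}_2$ property. This means that the volume of the intersection of two balls of given radii is a non-increasing function of the distance between the centers. As they point out, the property excludes the general Stiefel manifold. We shall see that it also excludes every Grassmann manifold of rank at least two. On such spaces, \cite[Theorem 3.7]{FP} gives only a critical point of the Fr\'echet function, under a symmetry condition on the noise. The other criteria that we know for locating a mean concern radial densities \cite{MH,ABM}, laws supported in a small ball \cite{Afsari}, or Gibbs laws at low temperature \cite{SM}. The small-ball criterion is also the one used for the mean-reverting model in \cite{AP}. None of these applies to the law of $Z_\ell$ for large $\ell$.

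Here we prove \eqref{eq:main} without the strong $\mathrm{KP}_2$ property. Theorem \ref{thm:grass} treats all real and complex Grassmann manifolds of rank at least two, and $SO(n)$ for $n\geq4$, with any non-uniform radially decreasing initial law. It gives \eqref{eq:main} for every $\ell$ when the noise is below a threshold that depends only on the manifold. For non-uniform i.i.d.\ radially decreasing noise of any size, it gives \eqref{eq:main} for all but finitely many $\ell$. Theorem \ref{thm:stiefel} treats $\St_{n,k}$ for each $k$ and all but finitely many $n$. It gives \eqref{eq:main} for every $\ell$ when the noise and the initial spread are below a threshold. For mixtures of Brownian noise, neither theorem needs a threshold.

The thresholds and the bound on $n$ are not explicit, and we do not know whether they can be removed. Some condition on the manifold or on the noise is needed, since \eqref{eq:main} can fail on a flat torus.

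Section \ref{sec:means} describes the model and turns the location of the mean into a linear inequality. In Section \ref{sec:AR}, we show how this inequality passes from the heat flow to the AR-process. The two main theorems are then proved in Section \ref{sec:manifolds}. Appendix \ref{sec:balls} contains the estimates on ball averages that are used along the way, and Appendix \ref{sec:counter} contains the counterexample.

\section*{Notation}

\begin{itemize}
\item $N$ and $D$, the dimension and the diameter of $M$.
\item $o$, a base point, and $|x|=\dist(o,x)$.
\item $\ip{u}{v}=\int_M uv$, where the volume of $M$ is normalized to be $1$. The same pairing is used when $u$ is a measure.
\item $B_r$, the geodesic ball of radius $r$ around $o$, and $V_r$, its volume.
\item $b_r$ and $\bar b_r$, the uniform probability densities on $B_r$ and on $M\setminus B_r$, with $b_0=\delta_o$.
\item $E_\lambda$, the eigenspaces of $-\Delta$, with distinct eigenvalues $0<\lambda_1<\lambda_2<\cdots$.
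\item $\|S\|_\lambda$, the $L^2$ operator norm of $S$ on $E_\lambda$.
\item $\Pi$ and $\Pi'$, the orthogonal projections onto $E_{\lambda_1}$ and onto $\bigoplus_{\lambda\geq\lambda_2}E_\lambda$.
\item $P_t=e^{t\Delta}$, the heat semigroup, with kernel $p_t$.
\item $\E$, the Fr\'echet mean of an $M$-valued variable, and otherwise the usual expectation.
\item $c$ and $C$, positive constants that may change from line to line.
\end{itemize}

\section{Fr\'echet Means on Homogeneous Spaces}
\label{sec:means}

Let $M$ be a connected homogeneous space of a compact Lie group $G_0$, with the metric induced by a bi-invariant metric on $G_0$. Let $G$ be a compact group of isometries that contains the action of $G_0$, and let $K\subset G$ be the stabilizer of $o$. Then $M$ has non-negative sectional curvature. Moreover, $\Delta$ is the Casimir operator of $G_0$, so every $G$-equivariant operator preserves each $E_\lambda$. We shall use two conditions.
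\begin{itemize}
\item[(A1)] $K$ fixes no non-zero vector in $T_oM$.
\item[(A2)] The $K$-invariant elements of $E_{\lambda_1}$ are the multiples of one function $\phi$, with $\phi(o)=1$.
\end{itemize}
For a random point $Z$ with law $\nu$, we write $\E[Z]=x$ if $x$ is the \emph{unique} global minimizer of
\[
F_\nu(y)=\int_M\dist(z,y)^2\,\nu(dz).
\]

\begin{definition}
Let $\Phi\in G$, and let $T_1,T_2,\dots$ be symmetric $G$-invariant transition densities. An \emph{AR(1)-process} is a Markov chain in which $Z_\ell$ has conditional density $T_\ell(\Phi Z_{\ell-1},\cdot)$.

A law $\nu$ is \emph{radially decreasing} if $\nu=\delta_o$ or if its density is a non-increasing function of $|x|$. It is \emph{Brownian} if it is a mixture of the laws $P_t\delta_o$. It is \emph{$\delta$-small} if
\[
\int_M|x|^3\,\nu(dx)\leq\delta\int_M|x|^2\,\nu(dx).
\]
The noise is said to have one of these properties if every $T_\ell(o,\cdot)$ has it.
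\end{definition}

\begin{remark}
The noise in \cite[Theorem 3.12]{FP} is radially decreasing in this sense. A law supported in $B_\delta$ is $\delta$-small. So is the Riemannian Gaussian, with density proportional to $e^{-|x|^2/2\sigma^2}$, once $\sigma$ is small enough.
\end{remark}

For $y\neq o$, we average over the Haar probability measure of $K$ and define
\[
\pi_y(x)=\frac{1}{|y|^2}\Big(|x|^2+|y|^2-\int_K\dist(hx,y)^2\,dh\Big).
\]
Under (A1), $1-\pi_y$ is the $K$-average of the hugging function of \cite{ALP,LPRS}, and \eqref{eq:variance} below is a form of the variance equality in those papers.

\begin{lemma}\label{lem:pi}
Assume \textup{(A1)}. Each $\pi_y$ is a continuous $K$-invariant probability density, and
\begin{equation}\label{eq:variance}
F_\nu(y)-F_\nu(o)=|y|^2\big(1-\ip{\nu}{\pi_y}\big)
\end{equation}
for every $K$-invariant law $\nu$. There is an $\eta_0>0$ such that $\pi_y\leq\frac12$ on $B_{\eta_0}$ for all $y\neq o$.
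\end{lemma}

\begin{proof}
Equation \eqref{eq:variance} follows from the definition. For the uniform law $F_\nu$ is constant, so $\int\pi_y=1$. Write $x=\exp_ov$ and $y=\exp_ov'$ with $|v|=|x|$ and $|v'|=|y|$. By Toponogov's theorem,
\[
e(v,v'):=|v-v'|^2-\dist(x,y)^2\geq0 .
\]
By (A1), $\int_Khv\,dh=0$, and therefore $|y|^2\pi_y(x)=\int_Ke(hv,v')\,dh\geq0$.

Near the origin $e$ is smooth and non-negative, and it vanishes on $\{v=0\}$ and on $\{v'=0\}$. It thus vanishes to second order on both sets, so $e\leq C|v|^2|v'|^2$. This gives $\pi_y(x)\leq C|x|^2$ when $x$ and $y$ are near $o$. For the remaining $y$, the triangle inequality gives $\pi_y(x)\leq2|x|/|y|\leq C|x|$.
\end{proof}

\section{AR-Processes with Radially Decreasing Noise}
\label{sec:AR}

Assume (A1) throughout this section. Let $A_ru(x)$ be the average of $u$ over the ball of radius $r$ around $x$. This is a self-adjoint equivariant Markov operator. For a finite sequence $\rr=(r_1,\dots,r_\ell)$ in $[0,D]$, put
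\[
A_\rr=A_{r_\ell}\cdots A_{r_1},\qquad |\rr|^2=\sum_ir_i^2,\qquad t_r=\frac{r^2}{2N+4},\qquad t_\rr=\sum_it_{r_i}.
\]
Here $A_0$ and the empty product are the identity.

By the layer-cake formula, a radially decreasing law equals $\E[b_r]$ for some random radius $r\in[0,D]$. Since $cr^p\leq\int|x|^pb_r\leq r^p$ for $p=2,3$, the second and third moments of $r$ are comparable with those of the law. Suppose that the law of $Z_0$ and the noise are radially decreasing, and choose corresponding independent radii $R,r_1,r_2,\dots$. As $\Phi$ is an isometry, $\Phi^{-\ell}Z_\ell$ is a Markov chain with transition densities $T_\ell$. Its law at time $\ell$ is therefore $\E[A_\rr b_R]$.

For $0\leq R<D$, $y\neq o$ and an equivariant operator $S$, define
\[
\Gamma(S)=\Gamma(S;R,y)=\ip{S(\bar b_R-b_R)}{\pi_y}.
\]
We have $V_Rb_R+(1-V_R)\bar b_R=1$. If $S$ is a Markov operator, it follows that
\begin{equation}\label{eq:gamma}
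1-\ip{Sb_R}{\pi_y}=(1-V_R)\Gamma(S),\qquad \ip{S\bar b_R}{\pi_y}-1=V_R\,\Gamma(S).
\end{equation}
By Lemma \ref{lem:pi},
\begin{equation}\label{eq:criterion}
\E[Z_\ell]=\Phi^\ell o\quad\Longleftrightarrow\quad \E\big[(1-V_R)\Gamma(A_\rr;R,y)\big]>0\ \text{ for all }y\neq o,
\end{equation}
where the event $R=D$ contributes zero.

The next lemma is proved in Appendix \ref{sec:balls}. For equal radii, Lebeau and Michel \cite{LM} obtained finer spectral estimates. We need bounds that are uniform over all sequences of radii.

\begin{lemma}\label{lem:balls}
There are constants $r_*,c,C>0$, depending only on $M$, such that the following hold.
\begin{enumerate}
\item[\textup{(i)}] $\|A_ru-u-t_r\Delta u\|_\infty\leq Cr^3\|u\|_{C^3}$.
\item[\textup{(ii)}] $\|A_r\|_\lambda\leq(1+cr^2\lambda)^{-1/2}$ for $r\leq r_*$. If $0<s\leq\min(|\rr|,r_*)$ and $r_i^2\leq s^2/(2N)$ for all $i$, then $\|A_\rr\|_\lambda\leq(1+cs^2\lambda)^{-N}$.
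\item[\textup{(iii)}] For $|\rr|>0$, the kernel of $A_\rr$ is at most $C\min(1,|\rr|)^{-N}$.
\item[\textup{(iv)}] For every $\eta>0$, $\sup\{A_\rr(x,z):\dist(x,z)\geq\eta\}\to0$ as $|\rr|\to0$.
\end{enumerate}
\end{lemma}

This already settles the case in which the accumulated noise is small.

\begin{lemma}\label{lem:short}
There is an $s_1>0$ such that $\ip{A_\rr\delta_o}{\pi_y}\leq\frac34$ whenever $|\rr|\leq s_1$ and $y\neq o$. For all $\rr$ and $y$, this quantity is at most $C$.
\end{lemma}

\begin{proof}
The ball $B_{\eta_0}$ of Lemma \ref{lem:pi} contributes at most $\frac12$. Outside that ball the density of $A_\rr\delta_o$ is at most $\frac14$ for small $|\rr|$, by Lemma \ref{lem:balls}(iv), and $\pi_y$ has mass one. For $|\rr|>s_1$, use Lemma \ref{lem:balls}(iii).
\end{proof}

To reach all times we need information on the heat flow.

\begin{definition}\label{def:good}
A set $I\subseteq[0,D)$ is \emph{admissible} if there are $s_0,\kappa>0$ such that, for all $R\in I$ and $y\neq o$,
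\begin{align}
\Gamma(A_\rr)&\geq\kappa&&\text{whenever }|\rr|\leq s_0,\label{eq:H1}\\
\Gamma(P_t)&\geq\kappa e^{-\lambda_1t}&&\text{for all }t>0.\label{eq:H2}
\end{align}
\end{definition}

Under (A2), the reproducing kernel of $E_{\lambda_1}$ at $o$ is a multiple of $\phi$, so the translates of $\phi$ span $E_{\lambda_1}$. Since $A_r\phi$ is $K$-invariant, $A_r$ acts on $E_{\lambda_1}$ as a scalar, which we denote by $\Lambda(r)$.

\begin{prop}\label{prop:transfer}
Assume \textup{(A1)} and \textup{(A2)}, and let $I$ be admissible. Let $r_1,r_2,\dots$ be independent random radii and $\rr=(r_1,\dots,r_\ell)$. Then $\E[\Gamma(A_\rr;R,y)]>0$ for all $R\in I$ and $y\neq o$ in each of the following cases.
\begin{enumerate}
\item[\textup{(a)}] $\ell\geq0$ is arbitrary and $\E[r_i^3]\leq\delta\,\E[r_i^2]$ for all $i$, where $\delta>0$ depends only on $M$, $s_0$ and $\kappa$.
\item[\textup{(b)}] The $r_i$ are identically distributed, $\E\|A_{r_1}\Pi'\|<\E[\Lambda(r_1)]$, and $\ell\geq\ell_0$, where $\ell_0$ does not depend on $R$ or $y$.
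\end{enumerate}
\end{prop}

\begin{proof}
If the kernel of $S$ is bounded in absolute value by $C$, then $|\Gamma(S)|\leq2C$. Together with \eqref{eq:H1}, Lemma \ref{lem:balls}(iii) and the limit $t\to\infty$ in \eqref{eq:H2}, this gives
\begin{equation}\label{eq:crude}
\Gamma(A_\rr)\geq-C\ \text{ for all }\rr,\qquad \kappa\leq\Gamma(\Pi)\leq C.
\end{equation}
For $L>0$, put $q_L(r)=\max(\|A_r\Pi'\|,e^{-Lr^2})$. We claim that every deterministic sequence satisfies
\begin{equation}\label{eq:long}
\Gamma(A_\rr)\geq\Gamma(\Pi)\prod_i\Lambda(r_i)-C_L\prod_iq_L(r_i).
\end{equation}
If $|\rr|^2\leq2+2D^2$, then $\prod_iq_L(r_i)\geq e^{-L(2+2D^2)}$, and the claim follows from \eqref{eq:crude}. Otherwise, split $\rr$ into three consecutive blocks $\rr_1,\rr_2,\rr_3$ such that $|\rr_1|^2$ and $|\rr_3|^2$ lie in $[1,1+D^2]$. Since $\bar b_R-b_R$ has integral zero,
\[
\Gamma(A_\rr)-\Gamma(\Pi)\prod_i\Lambda(r_i)=\ip{A_{\rr_2}\Pi'A_{\rr_1}(\bar b_R-b_R)}{A_{\rr_3}^*\pi_y}.
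\]
By Lemma \ref{lem:balls}(iii), the right side has absolute value at most $C\|A_{\rr_2}\Pi'\|$. The product of $q_L$ over the two outer blocks is at least $e^{-L(2+2D^2)}$, and the claim follows.

Taking expectations in \eqref{eq:long} and using independence, we get
\begin{equation}\label{eq:longE}
\E[\Gamma(A_\rr)]\geq\Gamma(\Pi)\prod_i\E[\Lambda(r_i)]-C_L\prod_i\E[q_L(r_i)].
\end{equation}
In case (b), dominated convergence gives $\E[q_L(r_1)]<\E[\Lambda(r_1)]$ for some large $L$. The right side of \eqref{eq:longE} is then positive for all large $\ell$, uniformly in $R$ and $y$.

In case (a), take $L=\lambda_2/(2N+4)$. For all $r\in[0,D]$,
\begin{equation}\label{eq:taylor}
\Lambda(r)\geq1-\lambda_1t_r-Cr^3,\qquad q_L(r)\leq1-\lambda_2t_r+Cr^3 .
\end{equation}
It is enough to check this for small $r$. Lemma \ref{lem:balls}(ii) gives the required bound on $\|A_r\|_\lambda$ for all $\lambda$ above a fixed constant, and Lemma \ref{lem:balls}(i) deals with the finitely many remaining eigenspaces.

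Put $\tau_i=\E[t_{r_i}]$ and $\tau=\sum_{i\leq\ell}\tau_i$. We have $\E[r_i^3]\leq C\delta\tau_i$, and Jensen's inequality then gives $\tau_i\leq C\delta^2$. For small $\delta$, \eqref{eq:taylor} implies that $\E[\Lambda(r_i)]>0$ and
\[
\E[q_L(r_i)]\leq e^{-(\lambda_2-\lambda_1)\tau_i/2}\,\E[\Lambda(r_i)].
\]
Hence \eqref{eq:longE} is positive when $\tau\geq\tau_*$, for a constant $\tau_*$ that does not depend on $\delta$.

Suppose finally that $\tau<\tau_*$. Both $\E[\sum r_i^3]$ and the variance of $t_\rr$ are then at most $C\delta$. Outside an event of probability at most $C\sqrt\delta$, we therefore have
\[
\sum_ir_i^3\leq\sqrt\delta,\qquad t_\rr\leq\tau_*+1 .
\]
Consider such a sequence. If $|\rr|\leq s_0$, then $\Gamma(A_\rr)\geq\kappa$. If $|\rr|>s_0$, then Lemma \ref{lem:balls}(i) and a telescoping sum give $\|A_\rr-P_{t_\rr}\|_\lambda\leq C_\lambda\sqrt\delta$. For small $\delta$, Lemma \ref{lem:balls}(ii) bounds the same norm by $C(1+\lambda)^{-N}$. On a homogeneous space, the kernel of $A_\rr-P_{t_\rr}$ is bounded by
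\[
\sum_\lambda\dim E_\lambda\,\|A_\rr-P_{t_\rr}\|_\lambda .
\]
By Weyl's law and dominated convergence, this sum tends to zero with $\delta$, uniformly in $\rr$. Thus \eqref{eq:H2} gives $\Gamma(A_\rr)\geq\kappa':=\frac\kappa2e^{-\lambda_1(\tau_*+1)}$. Using \eqref{eq:crude} on the exceptional event, we obtain $\E[\Gamma(A_\rr)]\geq\kappa'-C\sqrt\delta$, which is positive for small $\delta$.
\end{proof}

\section{Propagation of the Mean on Matrix Manifolds}
\label{sec:manifolds}

It remains to find admissible sets. Rescaling the metric does not move Fr\'echet means, so we use whichever scale is convenient.

\subsection{Orthogonal Groups and Grassmann Manifolds}

We treat two families together.
\begin{itemize}
\item $M=\Gr_{n,k}$ over $\R$ or $\mathbb{C}$, with $2\leq k\leq n/2$ and $G=O(n)$ or $U(n)$. For $\theta\in\R^k$, let $a(\theta)$ be the span of the vectors $\cos\theta_j\,e_j+\sin\theta_j\,e_{k+j}$. Taking orthogonal complements covers $n/2<k\leq n-2$.
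\item $M=SO(n)$, with $n\geq4$, $k=\lfloor n/2\rfloor$ and the metric $\frac18\tr(\xi^T\xi)$. The group $G$ consists of the maps $x\mapsto gxh^{-1}$ with $g,h\in O(n)$ and $\det g=\det h$. Let $a(\theta)$ rotate the plane of $e_{2j-1},e_{2j}$ by $2\theta_j$.
\end{itemize}
Put $o=a(0)$ and $\cQ=[0,\pi/2]^k$. We use the following classical facts, see \cite{Helgason,JC,EAS}.

The map $a$ is the orbit of $o$ under a homomorphism $\R^k\to G$. It sends lines to geodesics of the same speed, and $|a(\theta)|=|\theta|$ on $[-\pi/2,\pi/2]^k$. Through $u\mapsto u\circ a$, the $K$-invariant functions correspond to the symmetric functions that are even and $\pi$-periodic in each variable. For such functions, $\int_Mu=\int_\cQ uw\,d\theta$ and $\Delta u=w^{-1}\dv(w\nabla u)$, where
\[
w(\theta)=\mathrm{const}\cdot\prod_j\sin^{\alpha}\theta_j\cos^{\alpha'}\theta_j\prod_{i<j}\big|\sin(\theta_i-\theta_j)\sin(\theta_i+\theta_j)\big|^\beta
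\]
with integers $\alpha,\alpha'\geq0$ and $\beta\geq1$. The group $K$ acts irreducibly on $T_oM$, so (A1) holds. The space $L^2(M)$ is a sum of inequivalent irreducible $G$-modules. Each of them contains exactly one spherical function, that is, one $K$-invariant $\varphi$ with $\varphi(o)=1$, and $\varphi$ is positive definite. Finally, (A2) holds with $\phi=c_1\sum_j\cos2\theta_j+c_2$, where $c_1>0$.

We call a $K$-invariant function \emph{decreasing} if it is non-increasing in each $\theta_j$ on $\cQ$. This class contains the radially decreasing densities. The main point is that it also contains $-\pi_y$.

\begin{lemma}\label{lem:convex}
For every $y\neq o$, the function $-\pi_y$ is decreasing.
\end{lemma}

\begin{proof}
Since the curvature is non-negative, $\theta_j\mapsto\dist(ha(\theta),y)^2-\theta_j^2$ is concave for each $h\in K$. So $\pi_y(a(\theta))$ is convex in $\theta_j$ on $[-\pi/2,\pi/2]^k$. It is also even in $\theta_j$, and hence non-decreasing for $\theta_j\geq0$.
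\end{proof}

The next lemma is a compact analogue of the comparison theorem for the singular values of matrix Brownian motion, see \cite{Sniady,Matsuda}. The passage from a monotone semigroup to a correlation inequality goes back to \cite{Harris,HP}, and correlation inequalities for matrix roots were used for a related purpose in \cite{PO}.

\begin{lemma}\label{lem:heat}
Let $u$ and $f$ be decreasing, with $u$ integrable and $f$ bounded. Then $\ip{P_tu}{f}$ is non-increasing in $t\geq0$. Moreover, for every smooth $K$-invariant $\zeta$,
\begin{equation}\label{eq:cov}
|\Cov(u,\zeta)|\leq C_\zeta\ip{u}{\phi},
\end{equation}
where the covariance is taken under the uniform law and $C_\zeta$ does not depend on $u$.
\end{lemma}

\begin{proof}
We may assume that $u$ and $f$ are smooth. Indeed, after truncating, we can replace them by their Bernstein polynomials in the variables $\sin^2\theta_j$. These are symmetric, hence smooth on $M$. They are decreasing, and they converge boundedly at all points of continuity, that is, almost everywhere.

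Put $v_i=\partial_iP_tu$ and $z_i=(v_i^+)^2$. On the chamber $W=\{0<\theta_1<\dots<\theta_k<\pi/2\}$,
\[
\partial_tv_i=w^{-1}\dv(w\nabla v_i)+\sum_j(\partial_i\partial_j\log w)\,v_j .
\]
Multiply by $z_iw$, sum over $i$ and integrate by parts on $W$. Both $w$ and $v_i$ are smooth on the closure of $W$, and there are no boundary terms. On a face $\theta_i=\theta_{i+1}$ this is because $w=0$. On a face $\theta_j\in\{0,\pi/2\}$ we have $v_j=0$, so $z_j=0$ and $\partial_jv_i=\partial_iv_j=0$ for $i\neq j$. Therefore
\[
\frac{d}{dt}\,\frac13\sum_i\int_W(v_i^+)^3w=-2\sum_i\int_Wv_i^+|\nabla v_i|^2w-\int_WHw,
\]
where
\[
H=\sum_i\Big(\frac{\alpha}{\sin^2\theta_i}+\frac{\alpha'}{\cos^2\theta_i}\Big)z_iv_i+\beta\sum_{i<j}\sum_\pm a_{ij}^\pm(z_i\pm z_j)(v_i\pm v_j),\qquad a_{ij}^\pm=\frac{1}{\sin^2(\theta_i\pm\theta_j)}.
\]
Since $\sin^2(\theta_i+\theta_j)-\sin^2(\theta_i-\theta_j)=\sin2\theta_i\sin2\theta_j\geq0$, we have $a_{ij}^-\geq a_{ij}^+$. The sum over the two signs equals
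\[
(a_{ij}^--a_{ij}^+)(z_i-z_j)(v_i-v_j)+2a_{ij}^+(z_iv_i+z_jv_j)\geq0 .
\]
So $H\geq0$. As $v_i^+=0$ at $t=0$, the same holds for all $t$, which means that $P_tu$ is decreasing. Consequently $\frac{d}{dt}\ip{P_tu}{f}=-\int_\cQ\nabla P_tu\cdot\nabla f\,w\leq0$.

Comparing $t=0$ with $t\to\infty$ gives $\Cov(u,f)\geq0$. Finally, $\partial_j\zeta$ vanishes at $\theta_j=0$ and at $\theta_j=\pi/2$, so $|\partial_j\zeta|\leq C\sin2\theta_j$ on $\cQ$. Hence $C_\zeta\phi\pm\zeta$ is decreasing for large $C_\zeta$. Taking these two functions for $f$ gives \eqref{eq:cov}.
\end{proof}

\begin{lemma}\label{lem:grassgood}
The set $[0,D)$ is admissible.
\end{lemma}

\begin{proof}
By continuity we may assume that $R>0$. Apply \eqref{eq:cov} with $u=-\pi_y$ and with $\zeta$ a smooth invariant probability density supported in $B_{\eta_0}$. The covariance is at least $\frac12$, so
\begin{equation}\label{eq:first}
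\ip{-\pi_y}{\phi}\geq c\qquad\text{for all }y\neq o .
\end{equation}
By \eqref{eq:cov}, a non-constant decreasing function has positive pairing with $\phi$. So $R\mapsto\ip{b_R-\bar b_R}{\phi}$ is positive and continuous on $(0,D)$. Its limits at the endpoints are $1$ and $-\min\phi$, which are positive as well. Hence
\[
\Gamma(\Pi)=\frac{\ip{b_R-\bar b_R}{\phi}\ip{-\pi_y}{\phi}}{\ip{\phi}{\phi}}\geq c.
\]
For $t\geq1$ we have $|\Gamma(P_t)-e^{-\lambda_1t}\Gamma(\Pi)|\leq Ce^{-\lambda_2t}$, which gives \eqref{eq:H2} for all $t$ beyond a fixed time. By Lemmas \ref{lem:convex} and \ref{lem:heat}, $\Gamma(P_t)$ is non-increasing in $t$. After reducing $\kappa$, \eqref{eq:H2} thus holds for all $t\geq0$, including $t=0$.

We prove \eqref{eq:H1} in three ranges of $R$. If $R\leq R_0:=s_1/2$ and $|\rr|\leq s_1/2$, then $A_\rr b_R=A_\rr A_R\delta_o$, and Lemma \ref{lem:short} and \eqref{eq:gamma} give $\Gamma(A_\rr)\geq\frac14$.

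For $R$ close to $D$, put $x_\vartheta=a(\vartheta,\dots,\vartheta)$. We first find $\vartheta<\pi/2$ such that $\pi_y(x_\vartheta)\geq1+c$ for all $y$. If $0<\vartheta<\pi/2$, then $x_\vartheta$ is not a cut point of $o$. Taylor's formula, the irreducibility of $T_oM$ and the symmetry between $o$ and $x_\vartheta$ give
\[
\lim_{y\to o}\pi_y(x_\vartheta)=1-\frac{\Delta|\cdot|^2(x_\vartheta)}{2N}
=1-\frac1N\Big(k+k\alpha\vartheta\cot\vartheta-k\alpha'\vartheta\tan\vartheta+\beta\binom k2(1+2\vartheta\cot2\vartheta)\Big).
\]
As $k\geq2$, this tends to $+\infty$ when $\vartheta\to\pi/2$. This settles all $y$ in some ball $B_\eta$. For every $y$ we have $\pi_y(x_{\pi/2})=\max\pi_y>1$, since $\pi_y$ has mean one and vanishes at $o$. Joint continuity and compactness then settle $|y|\geq\eta$, and by Lemma \ref{lem:convex} the larger of the two values of $\vartheta$ works for all $y$.

It follows that $\pi_y(x)\geq1+c$ whenever $|x|^2\geq R_2^2:=(k-1)\pi^2/4+\vartheta^2$, because all angles of such an $x$ are at least $\vartheta$. Fix $R_1\in(R_2,D)$. By Lemma \ref{lem:balls}(iv), the mass that $A_\rr\bar b_R$ gives to $B_{R_2}$ tends to zero with $|\rr|$, uniformly in $R\geq R_1$. The second identity in \eqref{eq:gamma} now gives $\Gamma(A_\rr)\geq c/2$ for these $R$ and small $|\rr|$.

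Lastly, let $R_0\leq R\leq R_1$. Given small $\eta,\epsilon>0$, Lemma \ref{lem:balls}(iv) gives $A_\rr\mathbf 1_{B_R}\leq\mathbf 1_{B_{R+\eta}}+\epsilon$ for small $|\rr|$. We use $\pi_y\geq0$, \eqref{eq:gamma}, and \eqref{eq:H2} at $t=0$ with radius $R+\eta$, to get
\[
V_R(1-V_R)\Gamma(A_\rr)=V_R-\ip{A_\rr\mathbf 1_{B_R}}{\pi_y}\geq V_R-V_{R+\eta}+\kappa V_{R+\eta}(1-V_{R+\eta})-\epsilon .
\]
For small $\eta$ and $\epsilon$, the right side has a positive lower bound on $[R_0,R_1]$.
\end{proof}

Noise of arbitrary size is handled by the following spectral inequality.

\begin{lemma}\label{lem:spectral}
For every $0<r<D$ we have $\|A_r\Pi'\|<\Lambda(r)$.
\end{lemma}

\begin{proof}
Let $\varphi\in E_\lambda$ be a spherical function with $\lambda\geq\lambda_2$. On its module, $A_r$ is the scalar $\ip{b_r}{\varphi}$. Since $A_r$ is compact, it suffices to prove $\ip{b_r}{\phi\pm\varphi}>0$. By positive definiteness,
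\[
\varphi(a(\theta))=\sum_{\nu\in\mathbb{Z}_{\geq0}^k}c_\nu\prod_i\cos2\nu_i\theta_i,\qquad c_\nu\geq0 .
\]
The Hessian of $\varphi$ at $o$ is $-\lambda/N$ times the identity, by irreducibility. Using $|\sin mx|\leq m|\sin x|$, we obtain on $\cQ$
\[
|\partial_j\varphi|\leq\sum_\nu2\nu_j^2c_\nu\sin2\theta_j=\frac{\lambda}{2N}\sin2\theta_j,\qquad\text{while}\qquad\partial_j\phi=-\frac{\lambda_1}{2N}\sin2\theta_j .
\]
The inequality is strict in the interior of $\cQ$. Indeed, $\varphi$ is not a combination of $1$ and $\phi$, so $c_\nu>0$ for some $\nu$ with $\sum\nu_i\geq2$. By symmetry we may take $\nu_j$ to be the largest entry. Then either $\nu_j\geq2$, or $\nu_j=\nu_i=1$ for some $i\neq j$, and in both cases the bound on that term is strict.

Thus all partial derivatives of $u=\phi/\lambda_1\pm\varphi/\lambda$ are negative in the interior of $\cQ$. Its normal derivative vanishes on the faces of $\cQ$. By the divergence theorem,
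\[
\int_{B_r}(\phi\pm\varphi)=-\int_{B_r}\Delta u=-\int_{\cQ\cap\{|\theta|=r\}}\frac{\theta\cdot\nabla u}{r}\,w>0. \qedhere
\]
\end{proof}

\begin{remark}
The lemma implies that $\Lambda(r)^{-\ell}(A_r^\ell b_r-1)$ converges in $L^2$ to a non-zero multiple of $\phi$, which is not a function of $|x|$. The AR-process therefore loses radial symmetry. By \cite[Lemma 3.11]{FP}, none of the manifolds in this subsection has the strong $\mathrm{KP}_2$ property.
\end{remark}

We can now prove the first main theorem.

\begin{theorem}\label{thm:grass}
Let $M$ be the real or complex Grassmann manifold $\Gr_{n,k}$ with $2\leq k\leq n-2$, or $SO(n)$ with $n\geq4$. There is a $\delta>0$, depending only on $M$, with the following property. Let $Z_\ell$ be an AR(1)-process on $M$ such that $Z_0$ is not uniformly distributed. Then $\E[Z_0]=o$, and $Z_\ell$ has the unique Fr\'echet mean
\[
\E[Z_\ell]=\Phi^\ell\,\E[Z_0],
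\]
in each of the following cases.
\begin{enumerate}
\item[\textup{(a)}] The law of $Z_0$ and the noise are radially decreasing, the noise is $\delta$-small, and $\ell\geq0$ is arbitrary.
\item[\textup{(b)}] The law of $Z_0$ and the noise are radially decreasing, $T_1=T_2=\cdots$ is not uniform, and $\ell\geq\ell_0$, where $\ell_0$ depends only on $M$ and $T_1$.
\item[\textup{(c)}] $Z_0$ has a decreasing density, the noise is Brownian, and $\ell\geq0$ is arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) and (b), the radius of the initial law satisfies $\mathbb{P}(R<D)>0$. Part (a) follows from \eqref{eq:criterion}, Lemma \ref{lem:grassgood} and Proposition \ref{prop:transfer}(a). Its case $\ell=0$ gives $\E[Z_0]=o$, whatever the noise.

In (b) we also have $\mathbb{P}(0<r_1<D)>0$, while $\|A_D\Pi'\|=\Lambda(D)=0$. So Lemma \ref{lem:spectral} gives the hypothesis of Proposition \ref{prop:transfer}(b).

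For (c), let $f$ be the density of $Z_0$. By Lemmas \ref{lem:convex} and \ref{lem:heat}, $1-\ip{P_tf}{\pi_y}$ is non-increasing in $t$. By \eqref{eq:cov} and \eqref{eq:first}, it is asymptotic to a positive multiple of $e^{-\lambda_1t}$. It is therefore positive for all $t\geq0$. The law of $\Phi^{-\ell}Z_\ell$ is a mixture of the densities $P_tf$, and \eqref{eq:variance} completes the proof.
\end{proof}

\subsection{Stiefel Manifolds}

Let $M=\St_{n,k}=\{x\in\R^{n\times k}:x^Tx=I_k\}$ with $k<n$. We use the canonical metric, which is induced by $|\xi|^2=\frac12\tr(\xi^T\xi)$ on $\mathfrak{o}(n)$. Let $G=O(n)\times O(k)$ act from both sides, let $o$ consist of the first $k$ columns of $I_n$, and let $\|\cdot\|$ be the Frobenius norm. The geodesics from $o$ are $s\mapsto e^{s\xi}o$, see \cite{EAS}, where
\[
\xi=\begin{pmatrix}\Omega&-B^T\\B&0\end{pmatrix},\qquad\Omega^T=-\Omega,\qquad|\xi|^2=\tfrac12\|\Omega\|^2+\|B\|^2 .
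\]
The group $K\cong O(k)\times O(n-k)$ acts by $(\Omega,B)\mapsto(U\Omega U^T,U'BU^T)$, so (A1) holds.

We have no explicit formula for the distance here, and no counterpart of Lemma \ref{lem:convex}. We show instead that, for large $n$, the heat flow acts on the $k\times k$ matrix $m(x)=o^Tx$ almost as a dilation. Until Theorem \ref{thm:stiefel}, we assume $n\geq2k$, and \emph{all constants depend only on $k$}.

Along the geodesic above, $m$ solves $m''=\Omega m'-\Sigma m$ with $m(0)=I_k$, $m'(0)=\Omega$ and $\Sigma=B^TB$. For any skew $\Omega$ and symmetric $\Sigma$, let $\Psi(\Omega,\Sigma)$ be the value of this solution at $s=1$. The matrix $m(x)$ determines $x$ up to the action of $O(n-k)$, and it ranges over all contractions, that is, all matrices of operator norm at most one. Hence $|x|^2=\cD(m(x))$, where
\begin{equation}\label{eq:D}
\cD(m)=\min\big\{\tfrac12\|\Omega\|^2+\tr\Sigma:\ \Sigma\succeq0,\ \Psi(\Omega,\Sigma)=m\big\}.
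\end{equation}
The function $\cD$ is continuous and does not depend on $n$. This is the usual reduction to $n=2k$, see \cite{EAS,Zimmermann}. In the next proof, the comparison with a sphere is as in \cite{MAM}, and the factor $\cos\theta+\sin\theta/\theta$ is the one that governs conjugate points in \cite{AM}.

\begin{lemma}\label{lem:D}
For all $y\in M$ and $\gamma\in[0,1]$,
\begin{equation}\label{eq:growth}
\cD(\gamma m(y))-\cD(\gamma I_k)\geq\gamma\,(k-\tr m(y))\geq c\gamma|y|^2 .
\end{equation}
Moreover, there is an analytic function on a neighborhood in $\R^{k\times k}$ of the segment $J=\{\gamma I_k:0\leq\gamma\leq1\}$ that agrees with $\cD$ on the contractions in that neighborhood.
\end{lemma}

\begin{proof}
Consider a geodesic from $o$ whose endpoint at $s=1$ has matrix $m$, with singular values $\sigma_i$. It lies on the Frobenius sphere of radius $\sqrt k$, and its column span moves in the Grassmann manifold with speed $\|B\|$. Therefore
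\begin{equation}\label{eq:two}
\|\Omega\|^2+\|B\|^2\geq k\arccos^2\Big(\frac{\tr m}{k}\Big),\qquad\|B\|^2\geq\sum_i\arccos^2\sigma_i .
\end{equation}
The average of the two left sides is $|\xi|^2$. Apply this with $\gamma m(y)$ in place of $m$, and put $\theta=\arccos\gamma$. The singular values are at most $\gamma$, and $\arccos^2$ has derivative at most $-2$, so
\[
\cD(\gamma m(y))\geq k\theta^2+\gamma(k-\tr m(y)).
\]
Since $\Psi(0,\theta^2I_k)=\gamma I_k$, we have $\cD(\gamma I_k)=k\theta^2$, and the first inequality in \eqref{eq:growth} follows. The second involves only functions of $m(y)$, so it may be checked for $n=2k$. There it follows from $k-\tr m(y)=\frac12\|y-o\|^2$ and the equivalence of the chordal and Riemannian distances.

The minimizer in \eqref{eq:D} for $\gamma I_k$ is unique. Indeed, \eqref{eq:two} gives $\tr\Sigma\geq k\theta^2$, which forces $\Omega=0$. Then $\cos\sqrt\Sigma=\gamma I_k$, so every eigenvalue of $\Sigma$ is at least $\theta^2$, and $\Sigma=\theta^2I_k$. Solving the linearized equation, we find that the differential of $\Psi$ at this point is
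\[
(\dot\Omega,\dot\Sigma)\longmapsto\frac12\Big(\cos\theta+\frac{\sin\theta}{\theta}\Big)\dot\Omega-\frac{\sin\theta}{2\theta}\,\dot\Sigma .
\]
It is invertible for $0\leq\theta\leq\pi/2$, and $\Psi$ is injective on the compact arc formed by these minimizers. So $\Psi$ is an analytic diffeomorphism from a neighborhood of the arc onto a neighborhood of $J$. By compactness, uniqueness and the continuity of $\cD$, the minimizers for contractions close enough to $J$ lie in that neighborhood of the arc. For these contractions, $\cD=(\frac12\|\Omega\|^2+\tr\Sigma)\circ\Psi^{-1}$.
\end{proof}

\begin{lemma}\label{lem:stheat}
For $n$ large enough, \textup{(A2)} holds and $\lambda_1=n-1$. With $\gamma=e^{-\lambda_1t}$ and $\sigma=\min(t,1/n)$, the following hold for all $t>0$ and $y\in M$.
\begin{enumerate}
\item[\textup{(i)}] The Fisher information $\mathcal I_t=\int|\nabla p_t(y,\cdot)|^2/p_t(y,\cdot)$ is at most $n^{14}\gamma^2/\sigma$.
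\item[\textup{(ii)}] $\int p_t(y,x)\|m(x)-\gamma m(y)\|^{34}\,dx\leq C\sigma^{17}$.
\item[\textup{(iii)}] Let $Q$ be a polynomial of degree at most $17$ with coefficients bounded by $1$. Then $P_t(Q\circ m)=Q(\gamma m)+\widetilde Q(m)+\mathrm{const}$, where $\widetilde Q$ has degree at most $17$ and coefficients bounded by $C\gamma/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the decomposition into Stiefel harmonics \cite{Gelbart}. For $n>2k$, $L^2(M)$ is the sum of $SO(n)$-isotypic components whose highest weights are the partitions $\nu$ with at most $k$ parts. The component of $\nu$ consists of restrictions of homogeneous polynomials of degree $j=\sum\nu_i$. On it, $-\Delta$ is the Casimir eigenvalue $\sum_i\nu_i(\nu_i+n-2i)$. The components of degree $j$ thus have total dimension at most $(nk)^j\leq n^{2j}$, and for $n\geq6k$ their eigenvalues are at least $2jn/3$. In particular $\lambda_1=n-1$, the space $E_{\lambda_1}$ consists of the linear functions, and (A2) holds with $\phi=\tr m/k$.

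(i) Put $t_1=6(\log n)/n$. Then $\sum_{\lambda>0}\dim E_\lambda\,e^{-\lambda t_1}\leq\sum_{j\geq1}n^{-2j}\leq\frac12$. For $t\geq t_1$ we get $p_t\geq\frac12$, and
\[
\mathcal I_t\leq2\sum_\lambda\dim E_\lambda\,\lambda e^{-2\lambda t}\leq\frac{e^{-2\lambda_1(t-t_1)}}{t_1}\leq n^{13}\gamma^2 .
\]
For $t\leq t_1$ we use the Li--Yau inequality \cite{LY}, which states that $|\nabla p_t|^2/p_t-\partial_tp_t\leq Np_t/(2t)$ when the Ricci curvature is non-negative. Integrating it gives $\mathcal I_t\leq n^2/t$, and $\gamma\geq n^{-6}$ in this range.

(ii) The Casimir operator gives
\[
\Delta m=-\lambda_1m,\qquad\nabla m_{ip}\cdot\nabla m_{jq}=\delta_{ij}\delta_{pq}-m_{iq}m_{jp}.
\]
In particular, $|\nabla m_{ip}|\leq1$. Let $X_t$ be the diffusion with generator $\Delta$ started at $y$. Each entry of $m(X_t)-\gamma m(y)$ is a stochastic integral with quadratic variation at most $2\int_0^te^{-2\lambda_1(t-s)}ds\leq C\sigma$. The Burkholder--Davis--Gundy inequality gives the claim.

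(iii) The same formulas give $\Delta(Q\circ m)=(\mathcal LQ-\lambda_1\mathcal EQ)\circ m$, where $\mathcal E$ is the Euler operator and
\[
\mathcal L=\sum_{i,j,p,q}(\delta_{ij}\delta_{pq}-m_{iq}m_{jp})\,\partial_{ip}\partial_{jq}.
\]
The operator $\mathcal L$ does not depend on $n$, does not raise the degree and annihilates affine functions. We work modulo constants, with the Euclidean norm of the coefficients. Let $Q_t=e^{t(\mathcal L-\lambda_1\mathcal E)}Q$. The part of $Q_t$ of degree at least two satisfies a closed linear equation on which $\mathcal E\geq2$, so its norm is at most $Ce^{-(2\lambda_1-C)t}$. By Duhamel's formula,
\[
\|Q_t-Q(\gamma\,\cdot)\|=\Big\|\int_0^te^{-\lambda_1(t-s)\mathcal E}\mathcal LQ_s\,ds\Big\|\leq C\int_0^te^{-\lambda_1(t-s)}e^{-(2\lambda_1-C)s}\,ds\leq\frac{C\gamma}{n}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stgood}
There is an $n_0(k)$ such that the set $\{0\}$ is admissible for $n\geq n_0(k)$.
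\end{lemma}

\begin{proof}
Lemma \ref{lem:short} gives \eqref{eq:H1}. Let $F_t=P_t(\cD\circ m)$. The operator with kernel $\dist^2$ is equivariant and so commutes with $P_t$. Hence $F_t$ is the Fr\'echet function of $P_t\delta_o$, and $|y|^2\Gamma(P_t;0,y)=F_t(y)-F_t(o)$. Put
\[
h_t(y)=F_t(y)-\cD(\gamma m(y)),\qquad\gamma=e^{-\lambda_1t}.
\]
In view of \eqref{eq:growth}, condition \eqref{eq:H2} follows for large $n$ once we show that
\begin{equation}\label{eq:error}
|h_t(y)-h_t(o)|\leq\epsilon_n\gamma|y|^2\quad\text{for all $t>0$ and $y\in M$},\qquad\text{where }\epsilon_n\to0 .
\end{equation}

Fix a compact neighborhood $\mathcal N$ of $J$ inside the domain of the analytic extension of $\cD$. Let $z\in M$ be such that $m_0:=\gamma m(z)\in\mathcal N$, and regard $\xi\in\mathfrak o(n)$ as a Killing field. We claim that
\begin{equation}\label{eq:hess}
|\xi^2h_t(z)|\leq C\gamma|\xi|^2/n .
\end{equation}
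Let $Q$ be the Taylor polynomial of degree $17$ of $\cD$ at $m_0$. Its coefficients are bounded by $C$. The function $u=(\cD-Q)\circ m$ is Lipschitz on $M$, and
\[
|\nabla u|\leq C\|m-m_0\|^{17}\quad\text{almost everywhere}.
\]
When $m$ lies in a fixed small ball around $m_0$, this is Taylor's theorem. Elsewhere it holds because the gradient of $\cD\circ m=|\cdot|^2$ is bounded by $2\sqrt{\max\cD}$.

The field $\xi$ commutes with $P_t$, is divergence free, and has length at most $|\xi|$ everywhere. Integration by parts, the Cauchy--Schwarz inequality and Lemma \ref{lem:stheat}(i),(ii) give
\[
|\xi^2P_tu(z)|=\Big|\int_M\xi p_t(z,\cdot)\,\xi u\Big|\leq|\xi|^2\,\mathcal I_t^{1/2}\big(P_t|\nabla u|^2(z)\big)^{1/2}\leq C|\xi|^2n^7\gamma\,\sigma^{8}\leq\frac{C\gamma|\xi|^2}{n}.
\]
By Lemma \ref{lem:stheat}(iii), $\xi^2[P_t(Q\circ m)-Q(\gamma m)]$ obeys the same bound. The functions $Q(\gamma m)$ and $\cD(\gamma m)$ agree to second order at $z$. This proves \eqref{eq:hess}.

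Now let $s\mapsto e^{s\xi}o$, $0\leq s\leq1$, be a minimal geodesic from $o$ to $y$. There is an $\eta=\eta(k)>0$ such that $\gamma m$ stays in $\mathcal N$ along this geodesic whenever $\gamma\leq\eta$ or $|y|\leq\eta$. The function $h_t$ is $K$-invariant, so $\nabla h_t(o)=0$ by (A1). Integrating \eqref{eq:hess} twice gives \eqref{eq:error} in these cases.

In the remaining case, $\gamma|y|^2\geq\eta^3$. Lemma \ref{lem:stheat}(ii) and the uniform continuity of $\cD$ show that $\sup_{t,y}|h_t(y)|\to0$ as $n\to\infty$, which again gives \eqref{eq:error}.
\end{proof}

This leads to the second main theorem.

\begin{theorem}\label{thm:stiefel}
For every $k$ there is an $n_0(k)$, and for every $n>k$ there is a $\delta=\delta(n,k)>0$, with the following property. Let $Z_\ell$ be an AR(1)-process on $\St_{n,k}$ with the canonical metric. Then $\E[Z_0]=o$, and $Z_\ell$ has the unique Fr\'echet mean
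\[
\E[Z_\ell]=\Phi^\ell\,\E[Z_0],
\]
in each of the following cases.
\begin{enumerate}
\item[\textup{(a)}] $n\geq n_0(k)$, the law of $Z_0$ and the noise are radially decreasing and $\delta$-small, and $\ell\geq0$ is arbitrary.
\item[\textup{(b)}] $n\geq n_0(k)$, the law of $Z_0$ and the noise are Brownian, and $\ell\geq0$ is arbitrary.
\item[\textup{(c)}] $n>k$ is arbitrary, the law of $Z_0$ and the noise are radially decreasing, and
\[
\E\big[|Z_0|^2\big]+\sum_{i=1}^\ell\E\big[\dist(Z_i,\Phi Z_{i-1})^2\big]\leq\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $b_R=A_R\delta_o$, a radially decreasing initial law can be regarded as one more noise step, started at $o$. Let $\rr=(R,r_1,\dots,r_\ell)$, so that $\Phi^{-\ell}Z_\ell$ has law $\E[A_\rr\delta_o]$. Part (a) follows from Lemma \ref{lem:stgood}, Proposition \ref{prop:transfer}(a), \eqref{eq:gamma} and \eqref{eq:variance}.

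In (b), the law of $\Phi^{-\ell}Z_\ell$ is a mixture of the laws $P_t\delta_o$, so \eqref{eq:H2} applies directly.

In (c), Markov's inequality gives $\mathbb P(|\rr|>s_1)\leq C\delta$, with $C$ depending on $n$ and $k$. By Lemma \ref{lem:short}, $\E\ip{A_\rr\delta_o}{\pi_y}\leq\frac34+C\delta$, which is less than $1$ for small $\delta$.
\end{proof}

\begin{remark}
Since $\St_{n,n-1}=SO(n)$, these Stiefel manifolds are covered at all times by Theorem \ref{thm:grass} when $n\geq4$. For the other pairs with $n<n_0(k)$, we have proved only part (c).
\end{remark}

\begin{appendices}

\section{Estimates for Ball Averages}
\label{sec:balls}

Here we prove Lemma \ref{lem:balls}. The constants depend only on $M$, and we use repeatedly that $cr^N\leq V_r\leq Cr^N$.

(i) We may assume that $r$ is small. In normal coordinates the volume density is a constant times $1+O(|v|^2)$, and the mean of $|v|^2$ over a Euclidean ball of radius $r$ is $Nr^2/(N+2)$. Taylor's formula gives the claim.

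(ii) Let $r_*$ be half the injectivity radius, let $0<r\leq r_*$, and let $u$ be smooth. The gradient of $x\mapsto\int_{\dist(x,z)<r}u(z)\,dz$ is the integral of $-u(z)\nabla_x\dist(x,z)$ over the sphere of radius $r$ around $x$. It vanishes for constant $u$, so $u(z)$ may be replaced by $u(z)-u(x)$. Therefore
\[
r^2\|\nabla A_ru\|_2^2\leq C\,\E\big[(u(X)-u(X'))^2\big],
\]
where $X$ is uniform on $M$ and $X'$ is uniform on the sphere of radius $r$ around $X$. By invariance, $X'$ is also uniform on $M$.

Choose $Y$ uniformly in the intersection of the balls of radius $r$ around $X$ and $X'$. This intersection contains a ball of radius $r/2$. So both $(X,Y)$ and $(X',Y)$ have density at most $Cr^{-N}\mathbf 1_{\{\dist<r\}}$. For the same reason, the kernel of $A_r^2$ is at least $cr^{-N}\mathbf 1_{\{\dist<r\}}$. Inserting $u(Y)$, we obtain
\[
r^2\|\nabla A_ru\|_2^2\leq C\iint A_r^2(x,z)(u(x)-u(z))^2\,dx\,dz=2C\big(\|u\|_2^2-\|A_ru\|_2^2\big).
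\]
For $u\in E_\lambda$ the left side equals $r^2\lambda\|A_ru\|_2^2$, which proves the first bound. For the second, concavity of the logarithm gives
\[
\log(1+c\lambda r_i^2)\geq\frac{2Nr_i^2}{s^2}\log\Big(1+\frac{c\lambda s^2}{2N}\Big),
\]
and it remains to sum over $i$ and reduce $c$.

(iii) Put $s=\min(|\rr|,r_*)$. If $r_i^2>s^2/(2N)$ for some $i$, then the kernel of $A_{r_i}$ is at most $Cs^{-N}$. The other factors are doubly stochastic and preserve this bound. Otherwise, (ii) and Weyl's law bound the kernel by $\sum_\lambda\dim E_\lambda\,(1+cs^2\lambda)^{-N}\leq Cs^{-N}$.

(iv) Let $s=|\rr|$ be small. Consider a walk started at $x$ whose steps are given by some of the operators $A_{r_i}$, in any order. Take a smooth function $f$ with $f(x)=0$ that equals $1$ at distance at least $\eta/3$ from $x$. The increment of $f$ in the step with radius $r_i$ is at most $C_\eta r_i$, and by (i) its conditional mean is at most $C_\eta r_i^2$. By Azuma's inequality, the walk ends at distance at least $\eta/3$ from $x$ with probability at most $e^{-c_\eta/s^2}$.

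Let $\dist(x,z)\geq\eta$ and $s<\eta/3$. If $r_j^2\geq s^2/3$ for some $j$, write $A_\rr=A'A_{r_j}A''$, so that
\[
A_\rr(x,z)=\iint A'(x,dx')\,A_{r_j}(x',z')\,(A'')^*(z,dz').
\]
The middle kernel is at most $Cs^{-N}$. It vanishes unless $\dist(x,x')\geq\eta/3$ or $\dist(z,z')\geq\eta/3$.

If there is no such $j$, write $A_\rr=A'A''$, where the squared radii in each block sum to at least $s^2/3$. By (iii), both kernels are at most $Cs^{-N}$, and every intermediate point is at distance at least $\eta/3$ from $x$ or from $z$. In both cases $A_\rr(x,z)\leq Cs^{-N}e^{-c_\eta/s^2}$, which tends to zero with $s$. \qed

\section{A Counterexample}
\label{sec:counter}

The following example shows that the strong $\mathrm{KP}_2$ property cannot simply be deleted from \cite[Theorem 3.12]{FP}.

\begin{prop}
Let $M=\mathbb C/(\mathbb Z+e^{i\pi/3}\mathbb Z)$ with the flat metric, $o=0$ and $\Phi=\id$. Let both $Z_0$ and the noise have the radially decreasing density $b_R$. If $R<D$ is close enough to $D$, then $\E[Z_0]=0$, but $0$ is not a Fr\'echet mean of $Z_1$.
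\end{prop}

\begin{proof}
There are two points $\pm p$ at distance $D$ from $0$, and $2p=-p$. For $R$ close to $D$, the complement of $B_R$ consists of two small neighborhoods of these points, and no non-zero translation preserves it. Up to null sets, $B_R$ is the only set of its volume that minimizes $\int|x|^2$. Hence $\E[Z_0]=0$.

Since $V_Rb_R=1-(1-V_R)\bar b_R$, the density $b_R*b_R$ of $Z_1$ is a constant plus a positive multiple of $\bar b_R*\bar b_R$. The two densities therefore have the same Fr\'echet means. As $R\to D$, the second converges weakly to
\[
\nu=\tfrac12\delta_0+\tfrac14\delta_p+\tfrac14\delta_{-p}.
\]
Each of $\pm p$ has three lifts of modulus $D$, at mutual angles $2\pi/3$. So $\dist(y,\pm p)^2\leq D^2-D|y|+|y|^2$ for every $y$, and
\[
F_\nu(y)-F_\nu(0)\leq|y|^2-\tfrac12D|y|.
\]
This is negative when $|y|=D/4$. For such a fixed $y$, the strict inequality persists for $\bar b_R*\bar b_R$ when $R$ is close to $D$.
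\end{proof}

\end{appendices}

\end{document}
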